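# Treewidth and the Cache Miss Costs of Multithreaded Computations Under General Schedulers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cole and Ramachandran showed that a fork-join computation incurs at most $2Q+O(Sk)$ cache misses when $S$ arbitrary tasks are stolen, where $Q$ is the sequential cost and $k=M/B$ is the number of cache lines. We ask which other computation dags have such a bound. We consider dags of out-degree at most two on private ideal caches, and do not count invalidations.

For treewidth $t$, we prove the bound $tQ+O(tSk)$ when each processor executes its ready nodes in sequential order. The coefficient $t$ is exact. When processors instead use deques, with a free choice of branch at each fork, we prove $O(tQ+tSk)$ for caches of $2t\lceil(1+\epsilon)k\rceil$ lines, for any fixed $\epsilon>0$. The factor $2t$ cannot be reduced. On a subgraph-closed class of dags, work stealing incurs $O(Q+Sk)$ misses with caches of $O(k)$ lines if and only if the class has bounded treewidth.

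## 1 Introduction

The usual way to bound the cache misses of a multithreaded program is to analyze one sequential execution and transfer the bound to all parallel executions. Let $Q$ be the sequential cost with a cache of size $M$ and block size $B$. Let $k=M/B$, and let $S$ be the number of steals.

For fork-join (series-parallel) computations, work stealing costs $Q+O(Sk)$ [4, 1]. Cole and Ramachandran [7] proved $2Q+O(Sk)$ for general schedulers, which may steal any waiting task. Their factor 2 arises because one steal can leave two processors taking turns along the sequential order for a long time. Instead of charging a cache reload for every turn, they charge the sequential misses to both processors.

This suggests asking how much more a constant factor on $Q$ can buy. Which dags have a bound of the form $O(Q+Sk)$, and what property of the dag does the 2 measure? We show that the relevant property is treewidth. Table 1 lists the bounds.

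| Dag | Scheduler | Lines per cache | Cache misses | Source |
|---|---|---|---|---|
| fork-join | work stealing | $k$ | $Q+O(Sk)$ | [4, 1] |
| fork-join | general | $k$ | $2Q+O(Sk)$ | [7] |
| treewidth $t$ | ordered | $k$ | $tQ+O(tSk)$ | Theorem 2.1 |
| treewidth $t$ | stack | $2t\lceil(1+\epsilon)k\rceil$ | $O(tQ/\epsilon+tSk)$ | Theorem 2.2 |
| fork-join | stack | $2\lceil(1+\epsilon)k\rceil$ | $O(Q/\epsilon+Sk)$ | Theorem 2.2 |

*Table 1. Here $0<\epsilon\le 1$. Ordered and stack schedulers are defined in Section 2. On fork-join dags, both kinds include the general schedulers of [7]. Stack schedulers include work stealing on every dag.*

### 1.1 Related Work

For particular fork-join algorithms, the term $O(Sk)$ has been refined by Frigo and Strumpen [9], Cole and Ramachandran [7], and Gu, Napier and Sun [10]. We consider arbitrary access patterns and vary the shape of the dag.

For other dags, Acar, Blelloch and Blumofe [1] gave examples with $O(k)$ sequential misses on which two processors incur a number of misses proportional to the work. The upper bounds known to us charge $k$ misses for each *deviation* from the sequential order. Spoonhower et al. [17] showed that work stealing with futures can make $\Theta(pT_\infty+\tau T_\infty)$ deviations, for $p$ processors, span $T_\infty$ and $\tau$ touches. Herlihy and Liu [13] obtained $O(pT_\infty^2)$ for structured single-touch futures when the future is run first.

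Those bounds keep the coefficient of $Q$ at 1 and need no extra cache. Ours give up factors that depend only on the treewidth, and in return do not depend on the number of deviations. We also allow the branch taken first at a fork to be chosen at run time, as in [11], and count the theft of a batch of adjacent tasks, as in [12], as one steal. We know of no earlier transfer theorem with this freedom, even for fork-join dags.

We use several existing ideas. Letting several processors follow one sequential cache comes from [7], enabling trees from [2], and phases from [16]. Marking the tops of a few sets in a tree decomposition is familiar from protrusion decompositions [6]. Pattern avoidance has been applied to search trees and to the $k$-server problem on the line [3]. There the requested values avoid a pattern. In Section 6 the requests are arbitrary, and it is their reordering that avoids one.

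### 1.2 Overview of Our Results

Throughout, out-degrees are at most two, caches are private and ideal, addresses are fixed, and invalidations are not counted.

Both upper bounds come from one lemma. It concerns a partition of the dag into $N$ classes, at most $c$ of which straddle any separation in a tree decomposition. Any depth-first traversal can then keep its current class in a working set of $c$ classes, with only $O(tN)$ changes to that set.

For Theorem 2.1, the classes come from the parallel execution and the traversal is the sequential one. For Theorem 2.2, the roles are exchanged.

Grids give the matching lower bounds, and the excluded grid theorem shows that bounded treewidth is necessary for subgraph-closed classes. Finally, for any reordering of any dag, we determine within a factor of 12 how much it can damage cache complexity.

*Organization of the Paper.* Section 2 gives the model and the main theorems. Section 3 describes the structure of an execution. Section 4 proves the upper bounds and Section 5 the lower bounds. Section 6 treats arbitrary reorderings.

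## 2 Our Main Theorems

A *computation* is a dag $G$ with one source and out-degree at most two. In-degrees and the number of sinks are unrestricted. Each node accesses at most one memory block, fixed in advance. A node with two successors has a *preferred* one. Treewidth, connectivity and neighbors refer to the underlying undirected graph, and $t\ge1$.

A *fork-join dag* is a series of one or more components. Each component is either a single node, or a fork node followed by two parallel fork-join dags and a join node. The left branch is preferred. These are the series-parallel dags of [7], and their treewidth is at most 2.

Each processor has a pool of ready nodes, and initially one pool holds the source. A processor executes a node by removing it from its pool and adding the successors that thereby become ready. We say that the node *enables* these successors. A processor whose pool is empty may steal from another pool. The number of processors and the interleaving of their steps are arbitrary.

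**Definition 2.1. (Stack scheduler)** Each pool is a list, and its owner always executes the bottom node. Enabled nodes are appended at the bottom, in either order if there are two. A steal moves any nonempty contiguous sublist, keeping its order.

*Work stealing* is the special case in which the preferred successor is placed lowest and each steal takes just the top node. The *sequential order* $\sigma$ is the order in which work stealing executes $G$ on one processor.

**Definition 2.2. (Ordered scheduler)** A processor always executes the node in its pool that is earliest in $\sigma$. A steal moves any one node.

The general schedulers of [7] are the stack schedulers that respect preferences and steal single nodes. On a fork-join dag they are also ordered. Indeed, whenever $x$ lies above $y$ in a list, $x$ starts the right branch of a fork whose left branch contains $y$. This property passes from $y$ to the nodes it enables, because the join of that fork must wait for $x$.

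Let $Q(k)$ be the minimum number of misses for $\sigma$ with an initially empty cache of $k$ lines. Define $Q_\pi(k)$ likewise for any ordering $\pi$ of the nodes. For a parallel execution, let $C(K)$ be the sum over processors of the minimum number of misses on that processor's sequence with $K$ lines.

Loading blocks early does not reduce these minima, so our strategies may do so. By [16], every upper bound below holds for LRU after doubling both the cache and the number of misses.

**Theorem 2.1.** *Let $G$ have treewidth at most $t$. Every execution by an ordered scheduler with $S$ steals satisfies*
$$C(k)\le t\,Q(k)+O(tSk).$$

**Theorem 2.2.** *Let $m>k\ge1$ be integers, and consider an execution of $G$ by a stack scheduler with $S$ steals.*

*(i) If $G$ has treewidth at most $t$, then*
$$C(2tm)=O\Big(t\,\frac{m}{m-k}\,Q(k)+tSm\Big).$$
*In particular, $C(4tk)=O(tQ(k)+tSk)$.*

*(ii) If $G$ is a fork-join dag, then $C(2m)=O\big(\frac{m}{m-k}Q(k)+Sm\big)$.*

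All hidden constants are absolute. The next theorem shows that the dependence on $t$ and the cache thresholds are optimal.

**Theorem 2.3.** *Fix $t\ge2$ and $k\ge1$.*

*(i) Suppose that, for some $K$, $\alpha$ and $\beta$, the bound $C(K)\le\alpha Q(k)+\beta Sk$ holds on all computations of treewidth at most $t$, for all executions that are both work stealing and ordered. Then $\alpha\ge t$ and $\beta\ge t-1$.*

*(ii) On computations of treewidth at most $t$ with $Q(k)=2tk$, a stack scheduler making one steal can have $C(2tk-1)$ arbitrarily large. Work stealing with one steal can have $C((2t-1)k-1)$ arbitrarily large.*

*(iii) On fork-join computations with $Q(k)=2k$, a stack scheduler making no steals can have $C(2k-1)$ arbitrarily large.*

**Theorem 2.4.** *Let $\mathcal G$ be a class of graphs closed under taking subgraphs. The following are equivalent.*

*(a) $\mathcal G$ has bounded treewidth.*

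*(b) There is an integer $\lambda$ such that $C(\lambda k)\le\lambda\,(Q(k)+Sk)$ for every $k$ and every work-stealing execution of a computation whose underlying graph is in $\mathcal G$.*

*(c) The same holds for every stack scheduler.*

**Invalidations.** Let $X$ count the accesses by a processor to a block that another processor has written since the first processor's previous access to it. Under write-invalidate coherence, each of these needs a transfer whatever the cache size. All other accesses can be served as before, so our upper bounds hold with $X$ added.

We do not bound $X$. It is zero if no block is written after a different processor has accessed it, but it can be large when two threads pass a block back and forth. Our lower bounds use only reads.

### 2.1 Analysis of Specific Computations

**Pipelines and futures.** An unthrottled pipeline of $t$ serial stages is a grid of treewidth at most $t$, however many items it processes. A fork-join dag with $f$ extra dependence edges has treewidth at most $f+2$.

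**Nested programs.** A procedure call replaces an edge $uv$ by a dag with source $u$ and sink $v$. Gluing two graphs along an edge does not raise the larger of their treewidths. So if every procedure body has treewidth at most $t-1$, the whole computation has treewidth at most $t$, at any depth of recursion. This covers programs with a bounded number of touches or pipeline stages local to each call, although the total number of touches may be proportional to the work.

**Randomized work stealing.** With unit-time nodes, this scheduler makes $O(pT_\infty)$ steals in expectation [2]. On a dag of treewidth $t$, the expected value of $C(4tk)$ is therefore $O(tQ(k)+tpT_\infty k)$.

## 3 The Structure of an Execution

The *enabling tree* of an execution makes each node a child of the node that enabled it. It is a spanning tree of $G$ in which each node has at most two children. Its depth-first *tour* traverses every edge twice and visits every node at most three times.

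A *run* is the sequence of nodes that a processor executes from the time it receives work, initially or by a steal, until its pool is next empty. There are at most $S+1$ nonempty runs.

**Lemma 3.1.** *Under an ordered scheduler, each nonempty run is connected in $G$ and is a subsequence of $\sigma$.*

*Proof.* Each node of the run other than the first was enabled by an earlier node of the run. After a node $x$ is executed, the pool contains only nodes that $x$ was chosen ahead of and successors of $x$. All of these follow $x$ in $\sigma$. ∎

For a stack scheduler, order the children in the enabling tree so that the one placed lower comes first. Let $\pi$ be the resulting preorder. It need not be a topological order of $G$; we use it only as a sequence of accesses.

**Lemma 3.2.** *Under a stack scheduler, $\pi$ can be cut into at most $2S+1$ intervals, each executed consecutively and in order by one processor. Hence, for every $K$,*
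$$C(K)\le Q_\pi(K)+2SK.$$

*Proof.* At any time, define the *itinerary* of a run as follows. First list the nodes it has executed. Then, for each node in its pool from bottom to top, list that node's subtree of the final enabling tree in preorder.

Initially the only itinerary is $\pi$. Executing a node changes no itinerary. A steal removes a contiguous part of one itinerary and makes it a new itinerary, which separates at most two consecutive pairs. At the end the itineraries are the runs, so at most $2S$ consecutive pairs of $\pi$ have been separated. Cut $\pi$ at these pairs.

On each interval, let the processor follow an optimal strategy for $\pi$. For every interval but the first, it must begin by loading that strategy's cache contents, at a cost of at most $K$. ∎

Taking $S=0$ shows that $\sigma$ is the preorder of the sequential enabling tree.

## 4 The Cache Miss Analysis

### 4.1 Thin Partitions

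For a rooted tree $F$ on the nodes of $G$, let $F_v$ be the set consisting of $v$ and its descendants. Let $A(v)$ be the set of nodes outside $F_v$ that have a neighbor in $F_v$.

**Definition 4.1. (Elimination tree)** $F$ is an *elimination tree of width $t$* if every edge of $G$ joins a node to one of its ancestors in $F$, and $|A(v)|\le t$ for every $v$.

Every connected graph of treewidth at most $t$ has such a tree. The graph has a chordal supergraph with cliques of size at most $t+1$ (see [5]). Take a perfect elimination order of this supergraph, and make each node a child of its earliest later neighbor. The later neighbors of $v$ in the supergraph are then ancestors of $v$, number at most $t$, and include $A(v)$.

To obtain the exact factor $2t$, we will need to treat some nodes as if they sat lower in $F$.

**Definition 4.2. (Thin partition)** A *home map* assigns to each node $x$ a node $h(x)$, which is either $x$ or a neighbor of $x$ in $F_x$. No node may be the home of more than three nodes.

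A set of nodes *crosses* $v$ if it has a member whose home is in $F_v$ and a member whose home is not. A partition of the nodes into classes is *$c$-thin* if at most $c$ classes cross any one node.

**Lemma 4.3.** *Fix an elimination tree of width $t$, a home map, and a $c$-thin partition into $N$ classes, where $c\ge1$. Let $\pi_1,\dots,\pi_n$ be a preorder of a rooted spanning tree $T$ of $G$ in which each node has at most two children. Then there are sets $L_1,\dots,L_n$, each of at most $c$ classes, such that $L_i$ contains the class of $\pi_i$ and, with $L_0=\emptyset$,*
$$\sum_{i=1}^n|L_i\setminus L_{i-1}|\le(8t+15)N.$$

*Proof.* The *top* of a class is the lowest common ancestor in $F$ of the homes of its members. Let $y(v)$ be the number of classes with top $v$, so that $\sum_v y(v)=N$.

We first give each node $v$ a set $L(v)$ of at most $c$ classes that includes all those crossing $v$. The root of $F$ gets the empty set. Let $u$ be a child of $v$. A class that crosses $u$ either crosses $v$ or has top $v$, so at most $y(v)$ such classes are missing from $L(v)$. Form $L(u)$ by adding them to $L(v)$, and then deleting as few classes as needed to leave at most $c$. By thinness, the deleted classes can be chosen among those that do not cross $u$.

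Write $d(a,b)=|L(b)\setminus L(a)|$. This function satisfies the triangle inequality, and for each child $u$ of $v$,
$$d(v,u)\le y(v)\quad\text{and}\quad d(u,v)\le y(v).\tag{1}$$

Let $W$ be the tour of $T$, with a detour from $x$ to $h(x)$ and back inserted at the first visit to each $x$ with $h(x)\ne x$. Every step of $W$ follows an edge of $G$. It therefore has an upper end $a$ and a lower end $z$ in $F$.

By (1), the value of $d$ on this step is at most the sum of $y(v)$ over the nodes $v\ne z$ on the path in $F$ from $a$ to $z$. For each such $v$ we have $z\in F_v$, and hence $a\in A(v)\cup\{v\}$.

A node is the upper end of at most eight steps: six in the tour and two in its own detour. Thus each $y(v)$ is counted at most $8(t+1)$ times, and the total of $d$ along $W$ is at most $8(t+1)N$.

Put $L'_0=\emptyset$ and $L'_i=L(h(\pi_i))$. The nodes $h(\pi_1),\dots,h(\pi_n)$ occur in this order along $W$, and $|L'_1|\le N$. Therefore
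$$\sum_i|L'_i\setminus L'_{i-1}|\le(8t+9)N.$$

If the class of $\pi_i$ is missing from $L'_i$, it does not cross $h(\pi_i)$, so its top is $h(\pi_i)$. This happens for at most three indices per class. At those indices, obtain $L_i$ by inserting the class into $L'_i$, removing another class if necessary. At all other indices put $L_i=L'_i$. Each correction raises the sum by at most 2, for a total of at most $6N$. ∎

### 4.2 Proof of Theorem 2.1

If $S=0$, the execution is $\sigma$ by Lemma 3.1. So assume $S\ge1$.

Take the nonempty runs as classes, and let every node be its own home. A run that crosses $v$ is connected, so it contains a node of $A(v)$. The runs are disjoint, so the partition is $t$-thin. Apply Lemma 4.3 to the order $\sigma$.

Fix an optimal strategy for $\sigma$ with $k$ lines. For each run, consider the maximal ranges $[a,b]$ of indices $i$ for which the run belongs to $L_i$. These ranges contain the positions of all its nodes.

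For each range in turn, the run's processor first loads the contents of the sequential cache just after step $a$. It then copies the sequential strategy's loads and evictions through step $b$, executing its own nodes as their positions are reached. This is a valid strategy because the run is a subsequence of $\sigma$.

Since $|L_i|\le t$, each sequential miss is copied by at most $t$ runs. The total number of ranges is $\sum_i|L_i\setminus L_{i-1}|$, and each costs at most $k$ loads to start. Hence
$$C(k)\le tQ(k)+(8t+15)(S+1)k\le tQ(k)+(16t+30)Sk.\qquad∎$$

### 4.3 Proof of Theorem 2.2

We now take intervals of $\sigma$ as the classes.

**Lemma 4.4.** *For any elimination tree of width $t$, there is a home map for which every partition of $\sigma$ into intervals is $2t$-thin.*

*Proof.* Let $T$ be the sequential enabling tree. The source is its own home. For any other node $x$, let $h(x)$ be whichever of $x$ and its parent in $T$ is lower in $F$. A node can be the home only of itself and its children in $T$, so this is a home map.

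Fix $v$. Call an edge of $T$ *inner* if it has an end in $F_v$. Give the source an imaginary parent edge, which is inner exactly when the source is in $F_v$. Then, for every $x$, we have $h(x)\in F_v$ exactly when the parent edge of $x$ is inner.

View the tour of $T$ as a sequence of edge traversals that starts and ends with the imaginary edge. A *switch* is a pair of consecutive traversals of which exactly one uses an inner edge. The node visited between them lies on a non-inner edge, so it is outside $F_v$. It also lies on an inner edge, so it belongs to $A(v)$.

At most two switches occur at any node. This is clear for a node visited at most twice. Otherwise the node has three edges, its three visits use the three pairs of them, and at least one pair has the same status. So there are at most $2t$ switches in all.

Associate with each interval of $\sigma$ the stretch of the tour from the traversal that first reaches its first node to the traversal that first reaches its last node. Since $\sigma$ is the preorder of $T$, different intervals have disjoint stretches. If an interval crosses $v$, its stretch contains both an inner and a non-inner traversal, and so contains a switch. Thus at most $2t$ intervals cross $v$. ∎

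**Lemma 4.5.** *A fork-join dag has an elimination tree of width 2 for which every partition of $\sigma$ into intervals is 2-thin, with each node its own home.*

*Proof.* We define a tree $F(D)$ for each fork-join dag $D$. Let $D'$ be what follows the first component of $D$, and omit $F(D')$ below if nothing follows.

- If the first component is a single node, make it the root and attach $F(D')$ below it.
- Otherwise it has a fork $f$, branches $D_1,D_2$, and a join $j$. Make $f$ the root and $j$ its only child, and attach $F(D_1)$, $F(D_2)$ and $F(D')$ below $j$.

By induction, each dag $D$ arising in this recursion has at most one entering edge and at most one leaving edge, and their outer ends are ancestors of $F(D)$. Each set $F_v$ is either such a $D$, or such a $D$ without its initial fork. In both cases $|A(v)|\le2$, and $F_v$ is an interval of $\sigma$. At most two intervals of a partition can lie partly inside and partly outside a given interval. ∎

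*Proof of Theorem 2.2.* Let $c=2t$ for part (i), and let $c=t=2$ for part (ii). Let $\pi$ be the preorder in Lemma 3.2.

Cut $\sigma$ greedily into maximal intervals, called *phases*, that each access at most $m$ distinct blocks. Let $N$ be their number. If $N=1$, all accessed blocks fit in the cache, and $Q_\pi(cm)\le Q(k)$.

Otherwise, each phase but the last accesses exactly $m$ blocks, and so causes at least $m-k$ sequential misses. Therefore
$$N\le2(N-1)\le\frac{2Q(k)}{m-k}.$$

The phases form a $c$-thin partition by Lemma 4.4 or Lemma 4.5. Apply Lemma 4.3 to $\pi$, and at step $i$ hold all the blocks of all the phases in $L_i$. This uses at most $cm$ lines and at most $(8t+15)Nm$ loads. In either case, Lemma 3.2 gives
$$C(cm)\le(16t+30)\,\frac{m}{m-k}\,Q(k)+2cSm.\qquad∎$$

## 5 Lower Bounds

### 5.1 The Number of Misses

**Definition 5.1. (Mesh)** An $r\times c$ *mesh*, for $r,c\ge2$, has a *cell* $(i,j)$ for each $1\le i\le r$ and $1\le j\le c$. Each cell is a directed path of one or more nodes.

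From the last node of $(i,j)$, a *horizontal link* leads to the first node of $(i,j+1)$ and a *vertical link* leads to the first node of $(i+1,j)$, when those cells exist. A link is a directed path whose interior nodes, if any, are new. Horizontal links are preferred.

If the links are single edges, the treewidth is at most $\min(r,c)$. To see this, list the nodes row by row. At any point, only the latest listed node in each column can have an unlisted neighbor. These nodes, together with the next node to be listed, form the bags of a path decomposition of width $c$. The bound $r$ follows by symmetry.

**Lemma 5.2.** *The sequential order executes the cells of a mesh row by row. There is also an execution with $c-1$ steals, both work stealing and ordered, on distinct processors $P_1,\dots,P_c$, in which $P_j$ executes the cells $(2,j),\dots,(r,j)$.*

*Proof.* Suppose that all links into row $i$ have been executed when the sequential execution starts that row. It then runs to the end of the row, and afterwards executes the interiors of the vertical links from right to left. No cell of row $i+1$ can start until the leftmost link is done. The first claim follows by induction.

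For the second claim, let $P_c$ execute row 1. After each cell $(1,j)$ with $j<c$, it pauses, and $P_j$ steals the next node on the vertical link. This node is ready because the earlier columns and their horizontal links are complete.

Let $P_j$ run until its pool is empty. It executes the rest of column $j$ and the interiors of the horizontal links leaving those cells. It enables no cell of column $j+1$, because $(1,j+1)$ has not been executed. Then $P_c$ resumes, and it finally executes column $c$ itself.

Whenever a processor chooses between two nodes, they lie on the two links leaving one cell. It takes the horizontal one, which is earlier in $\sigma$. So the execution is ordered. ∎

*Proof of Theorem 2.3(i).* Use single-edge links and cells of $k$ nodes. Give each row its own $k$ blocks, and let every cell read the blocks of its row. Then $Q(k)=rk$.

The execution of Lemma 5.2 has $C(K)\ge c(r-1)k$ for every $K$. So whenever $\min(r,c)\le t$,
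$$c(r-1)\le\alpha r+\beta(c-1).$$
Taking $c=t$ and $r\to\infty$ gives $\alpha\ge t$. Taking $r=t$ and $c\to\infty$ gives $\beta\ge t-1$. ∎

*Proof of Theorem 2.4.* Theorem 2.2 shows that (a) implies (c), and (b) is a special case of (c).

Suppose that $\mathcal G$ has unbounded treewidth. Fix $\lambda$ and put $c=2\lambda+1$. Let $H$ be the $c\times c$ mesh with two-node cells and single-edge links. It is planar and has maximum degree 3.

Robertson and Seymour [15] proved that the graphs excluding a fixed planar minor have bounded treewidth. So some member of $\mathcal G$ has $H$ as a minor. Since $H$ has maximum degree 3, that member contains a subdivision of $H$ as a subgraph. This subdivision belongs to $\mathcal G$, and it can be oriented as a $c\times c$ mesh.

Let the first node of each cell in row $i$ read block $i$, with no other accesses. Then $Q(1)=c$. The execution of Lemma 5.2 has $S=c-1$ and
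$$C(\lambda)\ge c(c-1)=2\lambda c>\lambda\,(Q(1)+S).$$
Thus (b) fails for every $\lambda$. ∎

### 5.2 The Size of the Cache

Like the example in [1], the next construction makes one processor alternate among working sets that the sequential execution uses one at a time.

*Proof of Theorem 2.3(ii).* Let $n$ be a multiple of $k$. Take nodes $g_i,x_{ij},y_{ij},z_{ij}$ for $1\le i\le t$ and $1\le j\le n$. Their successors are listed below, with the preferred one first; a successor whose index is out of range is omitted.
$$g_i\to x_{i1},\ g_{i+1};\qquad x_{ij}\to x_{i+1,j},\ y_{ij};\qquad y_{ij}\to x_{i,j+1},\ z_{ij}.$$
This is a $t\times(n+1)$ grid with subdivided edges and pendant paths, so its treewidth is at most $t$. (The $z_{ij}$ are sinks. Joining them to one final node would raise the treewidth by at most 1.)

Node $y_{ij}$ reads block $(y,i,j\bmod k)$, and node $z_{ij}$ reads block $(z,i,j\bmod k)$. There are no other accesses.

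In the sequential execution, row $i+1$ is blocked until $g_{i+1}$ is executed. So $\sigma$ executes $y_{i1},\dots,y_{in}$ and then $z_{in},\dots,z_{i1}$ before it starts row $i+1$. Hence $Q(k)=2tk$.

In the parallel execution, the first processor pauses after $g_1$. A second processor steals $g_2$, executes $g_2,\dots,g_t$, and stops. Under work stealing, the first processor then executes, for $j=1,\dots,n$ in turn,
$$x_{1j},\dots,x_{tj},\quad y_{tj},z_{tj},\ \dots,\ y_{2j},z_{2j},\quad y_{1j}.$$
It leaves the nodes $z_{1j}$ until the end. Any $k$ consecutive values of $j$ involve $(2t-1)k$ distinct blocks, so a smaller cache incurs at least $n/k$ misses.

A stack scheduler may instead execute $z_{1j}$ directly after $y_{1j}$. Any $k$ consecutive values of $j$ then involve $2tk$ distinct blocks, so $C(2tk-1)\ge n/k$. ∎

*Proof of Theorem 2.3(iii).* Take nested forks $f_1,\dots,f_n$, where $n$ is a multiple of $k$. The left branch of $f_i$ is the component starting at $f_{i+1}$, or a single node if $i=n$. The right branch is a single node $b_i$. Let $f_i$ read block $(f,i\bmod k)$ and $b_i$ read block $(b,i\bmod k)$.

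The sequential order executes all the forks before any $b_i$, so $Q(k)=2k$. Taking right branches first gives $f_1,b_1,f_2,b_2,\dots$, which incurs at least $n/k$ misses with $2k-1$ lines. ∎

## 6 Arbitrary Reorderings

Theorem 2.4 concerns classes of dags, and a single dag of large treewidth may still behave well. Lemma 3.2 holds for every dag, so we finish by determining when $Q_\pi$ can be bounded in terms of $Q_\sigma$. In this section, $\sigma$ and $\pi$ are any two orderings of one set of nodes.

**Definition 6.1. (Distortion)** The *distortion* $\lambda(\sigma,\pi)$ is the least positive integer $\lambda$ such that $Q_\pi(\lambda k)\le\lambda Q_\sigma(k)$ for every $k$ and every assignment of accesses to the nodes.

**Definition 6.2. (Weave)** A *weave of order $w$* consists of a nonempty family of disjoint intervals of $\sigma$, called rows, and a nonempty family of disjoint intervals of $\pi$, called columns. Each row must meet at least $w$ columns, and each column at least $w$ rows. Let $w(\sigma,\pi)$ be the largest order of a weave.

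**Theorem 6.1.** *Let $w=w(\sigma,\pi)$. Then $w/2\le\lambda(\sigma,\pi)\le6w$.*

*Proof.* For the lower bound, take a weave of order $w$ with $r$ rows. Let the nodes of each row read a block private to that row, with no other accesses. Then $Q_\sigma(1)=r$.

Suppose $\lambda<w/2$. With $\lambda$ lines, a column that meets $\delta\ge w$ rows incurs at least $\delta-\lambda>\delta/2$ misses. The values of $\delta$ sum to at least $wr$. Hence $Q_\pi(\lambda)>wr/2>\lambda Q_\sigma(1)$.

For the upper bound, cut $\sigma$ into $N$ phases as in Section 4.3, with $m=2k$. The case $N=1$ is immediate. Otherwise the first phase costs at least $2k$ misses and each of the next $N-2$ costs at least $k$, so $Q_\sigma(k)\ge Nk$.

Cut $\pi$ greedily into maximal intervals that each meet at most $2w$ phases. Suppose there are $N'+1$ of them. The first $N'$ each meet exactly $2w$ phases.

Consider the bipartite intersection graph between these $N'$ intervals and the phases. Every nonempty subgraph has a vertex of degree at most $w$, since it would otherwise give a weave of order $w+1$. Deleting such vertices one at a time shows that $2wN'\le w(N+N')$, so $N'\le N$.

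Each interval of $\pi$ accesses at most $4wk$ blocks. Since $N\ge2$,
$$Q_\pi(4wk)\le4wk(N+1)\le6wkN\le6w\,Q_\sigma(k).\qquad∎$$

Together with Lemma 3.2, this gives $C(4wk)\le6wQ(k)+8wSk$ for every stack execution of every computation, where $\pi$ is the preorder of the execution's enabling tree.

Now number the nodes according to $\sigma$, so that $\pi$ is a permutation. It *contains* a pattern $\rho$ if it has a subsequence in the same relative order as $\rho$, and otherwise it *avoids* $\rho$.

Marcus and Tardos [14] proved that each $\rho$ has a constant $c_\rho$ with the following property. Every $a\times b$ zero-one matrix with more than $c_\rho\max(a,b)$ ones has ones, in distinct rows and columns, that form the pattern $\rho$. Fox [8] showed that one can take $c_\rho=2^{O(|\rho|)}$.

**Corollary 6.3.** *If $\pi$ avoids $\rho$, its distortion is at most $6c_\rho$. A class of permutations closed under taking patterns has bounded distortion if and only if it omits some permutation.*

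*Proof.* The intersection matrix of a weave of order $w$, with $a$ rows and $b$ columns, has at least $w\max(a,b)$ ones. If $w>c_\rho$, the matrix contains $\rho$. Choosing one node from each of the corresponding intersections gives an occurrence of $\rho$ in $\pi$. So if $\pi$ avoids $\rho$, then $w\le c_\rho$, and Theorem 6.1 applies.

If a class closed under taking patterns omits $\rho$, all its members avoid $\rho$. On the other hand, the row-major and column-major orders of a $g\times g$ array have a weave of order $g$. So the class of all permutations has unbounded distortion. ∎
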